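# On the Amplitude of Holographic Embeddings Equivalent to Complex Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complex embeddings of dimension $n$ can be converted to holographic embeddings of dimension $2n+1$ with the same scores, but a component of a converted vector can be about $\sqrt n$ times its root mean square. We ask in which dimension $N$ the conversion can be done without such peaks, and show that the threshold is $N=4n$. For every fixed $\gamma>0$, dimension $(4+\gamma)n$ admits an exact conversion whose peak is bounded independently of $n$. Conversely, in dimension $(4-\gamma)n$ the peak of every conversion, linear or not, grows at least as a power of $\log n$. The bounded conversion also gives holographic embeddings with $\pm1$ components whose worst-case score error has the optimal order.

## 1 Introduction

Embedding models for link prediction store a vector for every entity and relation of a knowledge graph. For large graphs it is desirable to store each component in few bits (Kishimoto et al., 2019). The accuracy of a fixed-point format is governed by the largest component it must accommodate.

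Two standard models are the *holographic embeddings* (Nickel et al., 2016) and the *complex embeddings* (Trouillon et al., 2016). Hayashi and Shimbo (2017) proved them equivalent through the Fourier transform; see also Trouillon and Nickel (2017). This equivalence preserves scores and Euclidean norms up to scaling, but it can concentrate most of the norm of a vector in one component.

In this paper, we study whether the two models remain equivalent when the holographic vectors must have bounded amplitude. Blei (1979, 2014) represented multilinear forms on Hilbert space by bounded functions, using sparse sets of characters on large groups. In linear dimension, the two known ways of bounding amplitude both fail. Kashin representations (Kashin, 1977; Lyubarskii and Vershynin, 2010) mix the components by a random rotation, which does not preserve the elementwise products in the score. Tone reservation leaves the components in place and adds corrections on spare frequencies, but it needs superlinear dimension (Boche and Farrell, 2012, Theorem 3.4).

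We first show that a bounded conversion nevertheless exists in dimension $(4+\gamma)n$. It spreads small blocks of components over randomly chosen frequencies, using a code that respects products.

We then show that the constant 4 is optimal among all conversions. Between $(2+\gamma)n$ and $(4-\gamma)n$, the least possible peak lies between two powers of $\log n$.

## 2 Preliminaries

A "time" vector is a function $v$ on $\mathbb Z_N$, real unless stated otherwise. Writing $\mathbb E$ for the average over $\mathbb Z_N$, we put $\langle u,v\rangle=\mathbb E\,\bar uv$, $\|v\|_p=(\mathbb E|v|^p)^{1/p}$, and $\|v\|_\infty=\max|v|$. For all other vectors, $|x|$ is the Euclidean norm and $|x|_\infty$ the largest modulus of a component. For matrices, $\|\cdot\|$ is the operator norm. We write $[P]=\{1,\dots,P\}$.

Let $\chi_\xi(t)=e^{2\pi i\xi t/N}$ and $\hat v(\xi)=\langle\chi_\xi,v\rangle$. Parseval's theorem reads $|\hat v|=\|v\|_2$. The vector $v$ is real exactly when $\hat v$ is conjugate symmetric, i.e., $\hat v(-\xi)=\overline{\hat v(\xi)}$. When we define a real vector by its coefficients at some frequencies $0<\xi<N/2$, those at $-\xi$ are given by this rule and all others are zero.

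A time vector $f$ is *$\varepsilon$-sparse* if it has at most $\varepsilon N$ nonzero components. Hölder's inequality then gives

$$|\hat f|_\infty\le\|f\|_1\le\varepsilon^{1/2}\|f\|_2,\qquad \|f\|_{4/3}\le\varepsilon^{1/4}\|f\|_2. \tag{1}$$

## 3 Conversion of complex embeddings to holographic embeddings

### 3.1 HolE and ComplEx

Holographic embeddings (HolE) give a relation vector $w$ and entity vectors $u,v\in\mathbb R^N$ the score $w\cdot(u\star v)$, where $(u\star v)(j)=\sum_k u(k-j)v(k)$. We divide it by $N^2$, its maximum over vectors with components in $[-1,1]$:

$$H(w,u,v)=\frac{w\cdot(u\star v)}{N^2}=\sum_{\xi\in\mathbb Z_N}\overline{\hat w(\xi)}\,\overline{\hat u(\xi)}\,\hat v(\xi). \tag{2}$$

Complex embeddings (ComplEx) give $w,x,y\in\mathbb C^n$ the score

$$C(w,x,y)=\operatorname{Re}\sum_j\bar w_j\bar x_jy_j. \tag{3}$$

### 3.2 Peak of a conversion

A *conversion* is a pair of arbitrary maps $h_{\mathcal R},h_{\mathcal E}:\mathbb C^n\to\mathbb R^N$ such that

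$$H(h_{\mathcal R}(w),h_{\mathcal E}(x),h_{\mathcal E}(y))=C(w,x,y)\qquad\text{for all }w,x,y. \tag{4}$$

Its *peak* is the least $K$ such that both maps satisfy $\|h(x)\|_\infty\le K|x|$ for all $x$. Thus ComplEx vectors in the unit ball can be replaced by HolE vectors in $[-1,1]^N$, with all scores divided by $K^3$. Let $\kappa(n,N)$ be the infimum of the peaks of all conversions, or $\infty$ if there is none.

In this normalization, the conversion of Hayashi and Shimbo (2017) places $2^{-1/3}x_j$ at frequency $j$. It is available for all $N\ge2n+1$, and its peak is $2^{2/3}\sqrt n$. Our main result, summarized in Table 1, is the following.

*For every $0<\gamma\le1$ there are constants $K_\gamma$ and $n_\gamma$ such that*

$$\kappa(n,N)\le K_\gamma\qquad\text{if }N\ge(4+\gamma)n, \tag{5}$$

$$\kappa(n,N)\le K_\gamma\log N\qquad\text{if }N\ge(2+\gamma)n, \tag{6}$$

$$\kappa(n,N)\ge(\log n)^{1/36}\qquad\text{if }N\le(4-\gamma)n\text{ and }n\ge n_\gamma. \tag{7}$$

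Table 1: Peak of conversions from $\mathbb C^n$ to $\mathbb R^N$, for fixed $\gamma$.

| conversion | dimension $N$ | peak |
|---|---|---|
| Hayashi and Shimbo (2017) | $2n+1$ | $\Theta(\sqrt n)$ |
| best possible | $(2+\gamma)n$ to $(4-\gamma)n$ | $(\log n)^{\Theta(1)}$ |
| best possible | $(4+\gamma)n$ or more | $\Theta(1)$ |

Letting the conversion depend on the knowledge graph does not help in the worst case. The pairs of maps with $\|h(x)\|_\infty\le K|x|$ form a compact product of cubes, in which each instance of Eq. (4) is a closed condition. Hence, if $K<\kappa(n,N)$, some finite set of embeddings already has no conversion with peak $K$.

## 4 Bounded conversion above dimension $4n$

In this section we prove Eq. (5), with the same map for entities and relations. We construct a subspace $V\subset\mathbb R^N$ whose elements can be added to the converted vectors without changing any score, and use it to cancel peaks.

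### 4.1 Peak reduction by clipping

We use the truncation argument of Lyubarskii and Vershynin (2010). *Let $Q$ be the orthogonal projection onto a subspace $V\subset\mathbb R^N$, and suppose that, for some $0<q\le1$,*

$$\|Qf\|_2^2\ge q\|f\|_2^2\qquad\text{for all $\varepsilon$-sparse }f. \tag{8}$$

*Then for every $v$ there is $v'\in v+V$ with*

$$\|v'\|_\infty\le\frac{2\|v\|_2}{q\sqrt\varepsilon}. \tag{9}$$

To see this, put $v_0=v$. Let $c_k$ be $v_k$ with its components clipped at magnitude $\|v_k\|_2/\sqrt\varepsilon$, and let $f_k=v_k-c_k$. Then $\|f_k\|_2\le\|v_k\|_2$, and $f_k$ is $\varepsilon$-sparse by Markov's inequality. Hence $v_{k+1}=f_k-Qf_k$ satisfies $\|v_{k+1}\|_2\le(1-q/2)\|v_k\|_2$. Since $v_k-c_k-v_{k+1}\in V$, the vector $v'=\sum_kc_k$ has the required properties.

### 4.2 Sharing components among frequencies

The next construction is a version over $\mathbb C$ of packed secret sharing (Shamir, 1979; Franklin and Yung, 1992).

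*Let $d\ge1$ and $m=2d+2$. There are a linear map $A:\mathbb C^d\to\mathbb C^m$ and a vector $u\in\mathbb R^m$, with every $u_l\ne0$ and $\sum_lu_l\ne0$, such that*

$$2\,C(Aw+z_1u,\;Ax+z_2u,\;Ay+z_3u)=C(w,x,y) \tag{10}$$

*for all $w,x,y\in\mathbb C^d$ and $z_1,z_2,z_3\in\mathbb C$.*

Take distinct real nodes $s_1,\dots,s_d,t_1,\dots,t_m$, and put $Z(t)=\prod_j(t-s_j)$ and $Y(t)=\prod_l(t-t_l)$. Define nonzero real numbers $a_j,\rho_l$ by

$$a_j^3=\frac{-1}{Z'(s_j)Y(s_j)},\qquad 2\rho_l^3=\frac1{Z(t_l)Y'(t_l)}.$$

There are $3d+2$ nodes. For a polynomial $p$ of degree at most $3d$, the coefficient of $t^{3d+1}$ in Lagrange's interpolation formula vanishes, which says that

$$2\sum_l\rho_l^3\,p(t_l)=\sum_ja_j^3\,p(s_j).$$

Let $p_x$ be the polynomial of degree less than $d$ with $a_jp_x(s_j)=x_j$. Put $(Ax)_l=\rho_lp_x(t_l)$ and $u_l=\rho_lZ(t_l)$. On the real line,

$$p=\overline{(p_w+z_1Z)}\;\overline{(p_x+z_2Z)}\;(p_y+z_3Z)$$

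is a polynomial of degree at most $3d$. Substituting it and taking real parts gives Eq. (10).

Finally, $u_l^3=Z(t_l)^2/(2Y'(t_l))\ne0$. As a function of $s_1$, the sum $\sum_lu_l$ has the form $\sum_lc_l|t_l-s_1|^{2/3}$ with all $c_l\ne0$. This function is continuous and is not differentiable at $t_1$, so it is nonzero on some interval. We choose $s_1$ in that interval, distinct from the other nodes.

### 4.3 Short descriptions of sparse vectors

Let $P<N/2$, and let $X\subset\mathbb C^P$ be the set of vectors $(\hat f(1),\dots,\hat f(P))$ for which $f$ is $\varepsilon$-sparse and $\|f\|_2\le1$. Every $x\in X$ has $|x|\le1$ and $|x|_\infty\le\sqrt\varepsilon$. We approximate $X$ at all scales by the greedy method of Burstein et al. (2026a), in which one potential pays for the steps at every scale.

*There are sets $X_{k,b}\subset X$, indexed by integers $k,b\ge0$ and increasing in $b$, with $|X_{k,b}|\le\binom{4P+b}{b}$ and the following property. Each $x\in X$ has integers $b_k(x)$ and vectors $x^{(k)}\in X_{k,b_k(x)}$ such that*

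$$|x-x^{(k)}|_\infty\le3\cdot2^{-k},\qquad\sum_{k\ge0}4^{-k}b_k(x)\le6\sqrt\varepsilon. \tag{11}$$

Let $\Phi$ consist of the $4P$ vectors $\pm\operatorname{Re}\chi_\xi$ and $\pm\operatorname{Im}\chi_\xi$ with $\xi\in[P]$. The function $\psi(g)=\frac12\|g\|_4^2$ has the continuous gradient $J(g)=g^3/\|g\|_4^2$, where $J(0)=0$. At $g\ne0$, its second derivative along $\varphi\in\Phi$ is

$$\frac{3\,\mathbb E g^2\varphi^2}{\|g\|_4^2}-\frac{2(\mathbb Eg^3\varphi)^2}{\|g\|_4^6}\le3.$$

Therefore $\psi(g+\lambda\varphi)\le\psi(g)+\lambda\langle J(g),\varphi\rangle+\frac32\lambda^2$.

For each $x\in X$, fix a corresponding $f$. Start from $g=0$ and run stages $k=0,1,\dots$ in order. In stage $k$, as long as some $\varphi\in\Phi$ has $\langle f-J(g),\varphi\rangle>2^{-k}$, add $2^{-k}\varphi/3$ to $g$.

Each such step raises the potential $\langle f,g\rangle-\psi(g)$ by at least $4^{-k}/6$. The potential starts at zero. By Hölder's inequality and Eq. (1), it never exceeds $\frac12\|f\|_{4/3}^2\le\frac12\sqrt\varepsilon$. Thus every stage ends, and the numbers $r_k$ of steps satisfy $\sum_k4^{-k}r_k\le3\sqrt\varepsilon$.

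Put $b_k(x)=\sum_{l\le k}2^{k-l}r_l$. Summing a geometric series gives the second part of Eq. (11). The state $g$ after stage $k$ is $2^{-k}/3$ times a sum of $b_k(x)$ elements of $\Phi$, with repetition. There are at most $\binom{4P+b}b$ sums of at most $b$ elements.

For each state that occurs after stage $k$, choose one element of $X$ that produces it. Let $X_{k,b}$ collect the representatives of states expressible with at most $b$ elements, and let $x^{(k)}$ represent the state of $x$. By the stopping rule, the real and imaginary parts of each component of $x-x^{(k)}$ are at most $2\cdot2^{-k}$ in magnitude. This gives the first part of Eq. (11).

### 4.4 Random pairs of frequencies

Let $M\le P/2$, and let $\alpha_1,\beta_1,\dots,\alpha_M,\beta_M$ be the first $2M$ values of a uniformly random permutation of $[P]$. With $\mu(x)=P^{-1}\sum_\xi x_\xi$, define the sesquilinear form

$$\Delta(x,y)=\sum_{j=1}^Mx_{\alpha_j}\overline{y_{\beta_j}}-M\mu(x)\overline{\mu(y)}.$$

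Note that $|\Delta(x,y)|\le2|x||y|$. Chiclana (2026) uses the concentration of similar permuted sums for dimension reduction. Here we need a bound over all of $X$, with $\varepsilon$ independent of the dimension.

*For every $\eta>0$ there are $\varepsilon>0$ and $P_0$ such that, if $P\ge P_0$, then with probability at least $1-\eta$,*

$$|\Delta(x,y)|\le\eta\qquad\text{for all }x,y\in X. \tag{12}$$

Let $L$ be a large number, let $\varepsilon=L^{-20}$, and let $P$ be large in terms of $L$. Implied constants in this subsection are absolute.

*Pairs of large components.* Put $L_k=P/4^k$, and let $k_0$ be the largest $k$ with $L_k\ge L$. For $x\in X$, the set $S_k(x)=\{\xi:|x_\xi|\ge2^{-k}\}$ has at most $4^k$ elements. For fixed sets $S,S'$ of at most this size, the probability that at least $t$ pairs $(\alpha_j,\beta_j)$ lie in $S\times S'$ is at most

$$\binom Mt\Bigl(\frac{4^k}P\Bigr)^t\Bigl(\frac{2\cdot4^k}P\Bigr)^t\le\Bigl(\frac{e\,4^k}{tL_k}\Bigr)^t.$$

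Let $k\le k_0$, let $b\ge4^k/\sqrt{L_k}$ be an integer, and take $t=10b$. The bound is then at most $L_k^{-5b}$. Since $P/b\le L_k^{3/2}$, we also have

$$|X_{k,b}|^2\le(5eL_k^{3/2})^{2b}\le(185L_k^3)^b.$$

The sum of $(185/L_k^2)^b$ over $b\ge1$ and $k\le k_0$ is $O(L^{-2})$. Hence, except with probability $O(L^{-2})$, fewer than $10b$ pairs lie in $S_k(x')\times S_k(y')$ for all such $k,b$ and all $x',y'\in X_{k,b}$. Assume that this holds.

For $x,y\in X$, let $\nu_j=\min(|x_{\alpha_j}|,|y_{\beta_j}|)$. If $\nu_j\ge4\cdot2^{-k}$, the $j$th pair lies in $S_k(x^{(k)})\times S_k(y^{(k)})$ by Eq. (11). For $k\le k_0$, the number of such $j$ is therefore at most

$$10\bigl(b_k(x)+b_k(y)+4^k/\sqrt{L_k}+1\bigr).$$

Put $\theta=4\cdot2^{-k_0}$, so that $4\sqrt{L/P}\le\theta<8\sqrt{L/P}$. Group the indices with $\nu_j\ge\theta$ according to $4\cdot2^{-k}\le\nu_j<8\cdot2^{-k}$. Only values $k\le k_0$ with $4\cdot2^{-k}\le\sqrt\varepsilon$ occur. Summing over these and using Eq. (11),

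$$\sum_{j:\,\nu_j\ge\theta}\nu_j^2\le640\sum_k\Bigl(\frac{b_k(x)+b_k(y)+1}{4^k}+\frac1{\sqrt{L_k}}\Bigr)=O(L^{-1/2}). \tag{13}$$

*Removal of large components.* Let $\tilde x$ be obtained by projecting each component of $x$ onto the disc of radius $L\theta$. Replacing $x,y$ by $\tilde x,\tilde y$ changes the $j$th product in $\Delta$ only if $\nu_j^*=\max(|x_{\alpha_j}|,|y_{\beta_j}|)$ exceeds $L\theta$, and then by at most $\nu_j\nu_j^*$.

We have $\sum_j(\nu_j^*)^2\le2$. The changes with $\nu_j\ge\theta$ total $O(L^{-1/4})$, by Eq. (13) and the Cauchy–Schwarz inequality. Each of the others is at most $(\nu_j^*)^2/L$, so they total at most $2/L$. Moreover, $|\mu(x)-\mu(\tilde x)|\le1/(PL\theta)$, and all the means have modulus at most $P^{-1/2}$. The second term of $\Delta$ thus changes by at most $1/L$. We obtain

$$\Delta(x,y)=\Delta(\tilde x,\tilde y)+O(L^{-1/4}).$$

*Bounded components.* Let $k_1$ be the least $k$ with $2^k\ge L\sqrt P$. By Eq. (11), $|x-x^{(k_1)}|\le3/L$ and $b_{k_1}(x)\le24L^{-8}P$. Hence all the vectors $x^{(k_1)}$ lie in a fixed set $X^*\subset X$ with

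$$\log|X^*|=O(PL^{-8}\log L).$$

Projection onto a disc does not increase distances, so replacing $x,y$ by $x^{(k_1)},y^{(k_1)}$ changes $\Delta(\tilde x,\tilde y)$ by $O(1/L)$.

Now fix $x,y\in X^*$. The expectation of $\Delta(\tilde x,\tilde y)$ is

$$\frac{M}{P(P-1)}\Bigl(P\mu(\tilde x)\overline{\mu(\tilde y)}-\sum_\xi\tilde x_\xi\overline{\tilde y_\xi}\Bigr)=O(1/P).$$

A transposition changes $\Delta(\tilde x,\tilde y)$ by at most $4(L\theta)^2\le256L^3/P$. By the martingale inequality of Maurey (1979), a real function of a random permutation of $[P]$ that changes by at most $c$ under transpositions deviates from its mean by more than $t$ with probability at most $2\exp(-\Omega(t^2/(Pc^2)))$.

Apply this to the real and imaginary parts with $t=L^{-1/4}$. The failure probability is at most $4\exp(-\Omega(PL^{-13/2}))$, which for large $L$ survives a union bound over $X^*\times X^*$.

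Altogether, $\sup_{x,y\in X}|\Delta(x,y)|=O(L^{-1/4})$ except with probability $O(L^{-2})$. Choosing $L$ large proves Eq. (12).

### 4.5 The conversion

Take $d=\lceil8/\gamma\rceil$, and let $m,A,u$ be as in Section 4.2. We may assume that $N$ is large in terms of $\gamma$, since for bounded $N$ the conversion of Hayashi and Shimbo has bounded peak. Put $M=\lfloor(N-1)/(2m)\rfloor$ and $P=mM$. Then

$$N-2P\le2m,\qquad dM\ge\frac N{4+\gamma/2}-d\ge n.$$

Let $\pi:[M]\times[m]\to[P]$ be a uniformly random bijection. Pad $x\in\mathbb C^n$ with zeros and split it into blocks $x^1,\dots,x^M\in\mathbb C^d$. Define the real vector $v_x$ by

$$\hat v_x(\pi(j,l))=(Ax^j)_l.$$

Let $V$ consist of the real vectors defined by $\hat v(\pi(j,l))=z_ju_l$, with $z_1,\dots,z_M\in\mathbb C$. By Eqs. (2) and (10), any choice of $h(x)\in v_x+V$ gives a conversion $h_{\mathcal R}=h_{\mathcal E}=h$. Also, $\|v_x\|_2\le\sqrt2\|A\||x|$. In view of Eq. (9), it remains to verify Eq. (8) with $q$ and $\varepsilon$ depending only on $\gamma$.

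Put

$$\sigma=\sum_lu_l,\qquad U=\sum_l|u_l|,\qquad c_0=\min\Bigl(\min_lu_l^2,\ \frac{\sigma^2}m\Bigr)>0.$$

Choose $\eta$ with $m^2\eta\le\frac12$ and $21U^2\eta\le c_0/6$. Take $\varepsilon$ from Section 4.4 and decrease it, if necessary, so that $\varepsilon\le1/(6m)$; this only shrinks $X$. For $l\ne l'$, the pairs $(\pi(j,l),\pi(j,l'))$ have the distribution of Section 4.4. With probability at least $\frac12$, all the corresponding forms $\Delta_{l,l'}$ satisfy Eq. (12). Fix such a $\pi$.

Let $f$ be $\varepsilon$-sparse with $\|f\|_2=1$, and let $y\in X$ be its vector of coefficients. Then

$$\|Qf\|_2^2=\frac2{|u|^2}\sum_j\Bigl|\sum_lu_l\,y_{\pi(j,l)}\Bigr|^2.$$

At most $2m$ frequencies lie outside $\pm[P]$, so Eq. (1) gives $|y|^2\ge(1-2m\varepsilon)/2\ge\frac13$.

Write $y=y'+y''$, where $y''$ is the constant vector with value $\mu=\mu(y)$. The constant vector with value $N^{-1/2}$ belongs to $X$, as it comes from a single spike at time 0. The vector $y''$ is a multiple of it by a factor of modulus at most $\sqrt{N/P}\le2$. Since $\mu(y')=0$, sesquilinearity and Eq. (12) give, for $l\ne l'$,

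$$\Bigl|\sum_jy'_{\pi(j,l)}\overline{y'_{\pi(j,l')}}\Bigr|=|\Delta_{l,l'}(y',y')|\le9\eta,\qquad\Bigl|\sum_jy'_{\pi(j,l)}\bar\mu\Bigr|=|\Delta_{l,l'}(y',y'')|\le6\eta.$$

Expanding the square and using $M|\mu|^2=|y''|^2/m$, we find

$$\begin{aligned}\sum_j\Bigl|\sum_lu_l\,y'_{\pi(j,l)}+\sigma\mu\Bigr|^2&\ge c_0\bigl(|y'|^2+|y''|^2\bigr)-21U^2\eta\\&=c_0|y|^2-21U^2\eta\;\ge\;c_0/6.\end{aligned}$$

Thus Eq. (8) holds with $q=c_0/(3|u|^2)$, which proves Eq. (5).

### 4.6 Time and space requirements

One round of clipping takes two fast Fourier transforms. After $O_\gamma(\log N)$ rounds, the remainder has $\|v_k\|_\infty\le\sqrt N\|v_k\|_2\le\|v\|_2$ and can simply be added to the output. An exact conversion with bounded peak therefore takes $O_\gamma(N\log^2N)$ arithmetic operations per vector.

Bounded vectors can be rounded to one bit per component. By Spencer (1985) and Lovász et al. (1986), for every real $N\times N$ matrix $B$ with entries in $[-1,1]$ and every $v\in[-1,1]^N$, there is $s\in\{-1,1\}^N$ with $|B(s-v)|_\infty=O(\sqrt N)$.

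Take the $N$ cosine and sine vectors as rows, and $v=h(x)/K_\gamma$ with $|x|\le1$. The resulting sign vector $s(x)$ satisfies $|\widehat{s(x)}-\hat v|_\infty=O(N^{-1/2})$. By Eq. (2), $|H(w,u,v)|\le|\hat w|_\infty\|u\|_2\|v\|_2$, and likewise with the arguments interchanged. Replacing the three arguments one at a time gives

$$\bigl|K_\gamma^3H(s(w),s(x),s(y))-C(w,x,y)\bigr|=O_\gamma(N^{-1/2}) \tag{14}$$

for all $w,x,y$ in the unit ball.

For $N=O(n)$, no encoding in $N$ bits achieves a smaller order of error. Indeed, if the error is always at most $\delta$, two relation vectors with the same code satisfy $|w-w'|_\infty\le2\delta$. The unit ball of $\mathbb C^n$ is then covered by $2^N$ polydiscs of radius $2\delta$. Comparing volumes gives $2^N(4\delta^2)^n\ge1/n!$, so $\delta=\Omega(n^{-1/2})$.

## 5 Conversion below dimension $4n$

### 5.1 Logarithmic peak by reserved frequencies

Eq. (6) follows from tone reservation and a known sampling theorem. We use Theorem 1.1 of Burstein et al. (2026b), with time and frequency exchanged, in the following form. Let $\Omega$ contain each element of $\mathbb Z_N$ independently with probability $p\le\frac12$. There is an absolute constant $c$ such that, if $1\le r\le N$ and $cr\log(2eN/r)\log(2r)\le pN$, then with probability $1-O(1/N)$,

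$$\sum_{\xi\in\Omega}|\hat f(\xi)|^2\ge\frac p2\|f\|_2^2$$

for all $f$ with at most $r$ nonzero components.

Again let $N$ be large. Put $P=\lfloor(N-1)/2\rfloor$ and $p=\gamma/40$. We may take $r=\varepsilon N$ with $\varepsilon=c_\gamma/\log^2N$. Assign each $\xi\in[P]$ independently to one of two disjoint sets $\Omega_{\mathcal R},\Omega_{\mathcal E}$, with probability $2p-p^2$ each, or else to neither. Each set is distributed as $[P]\cap(\Omega\cup-\Omega)$.

By Eq. (1), the frequencies $0$ and $N/2$ contribute at most $2\varepsilon\|f\|_2^2$. Hence, with high probability, the spaces $V_{\mathcal R},V_{\mathcal E}$ of real vectors with spectrum in $\pm\Omega_{\mathcal R},\pm\Omega_{\mathcal E}$ both satisfy Eq. (8) with $q=p/4$. Also with high probability, at least $(1-\gamma/5)P\ge n$ frequencies remain unassigned.

Place $2^{-1/3}x$ on $n$ of these. Apply Eq. (9) with $V_{\mathcal R}$ for relations and $V_{\mathcal E}$ for entities. At each reserved frequency a factor in Eq. (2) vanishes, so Eq. (4) holds. The peak is $O_\gamma(\log N)$.

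### 5.2 Frequencies determined by the scores

We now turn to Eq. (7). Let $N\le(4-\gamma)n$. We even allow three different maps $h_1,h_2,h_3$ in Eq. (4), each with $\|h(x)\|_\infty\le K|x|$. The first step is to show that, on a positive fraction of the frequencies, $h_1$ is linear and not small.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, with standard basis $e_1,\dots,e_{2n}$, and write $C(w,x,y)=x^{\mathrm T}G(w)y$. The matrix $G(w)$ is block diagonal, with blocks

$$\begin{pmatrix}\operatorname{Re}w_j&\operatorname{Im}w_j\\-\operatorname{Im}w_j&\operatorname{Re}w_j\end{pmatrix}.$$

Extend $G$ complex linearly from $\mathbb R^{2n}$ to $\mathbb C^{2n}$. Then

$$\|G(a)\|\le\sqrt2\,|a|,\qquad\sum_kG(e_k)G(e_k)^{\mathrm T}=\sum_kG(e_k)^{\mathrm T}G(e_k)=2I. \tag{15}$$

Let $a_\xi,b_\xi,c_\xi\in\mathbb C^{2n}$ have $k$th components $\widehat{h_1(e_k)}(\xi)$, $\widehat{h_2(e_k)}(\xi)$, and $\overline{\widehat{h_3(e_k)}(\xi)}$, respectively. By Parseval's theorem, $\sum_\xi|b_\xi|^2$ and $\sum_\xi|c_\xi|^2$ are at most $2nK^2$. Taking basis vectors for $x,y$ in Eq. (4) and conjugating Eq. (2), we obtain

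$$G(w)=\sum_\xi\widehat{h_1(w)}(\xi)\,b_\xi c_\xi^{\mathrm T}\qquad(w\in\mathbb R^{2n}). \tag{16}$$

In particular $N\ge2n$, since $G(w)$ can be invertible.

Let $F$ be the set of frequencies that have a nonzero coefficient in some linear relation $\sum_\xi\lambda_\xi b_\xi c_\xi^{\mathrm T}=0$. By Eq. (16) and the linearity of $G$, the numbers $\lambda_\xi=\widehat{h_1(w)}(\xi)-a_\xi^{\mathrm T}w$ form such a relation, so they vanish outside $F$. For $w\in\mathbb C^{2n}$, the complex time vector $h(w)=h_1(\operatorname{Re}w)+ih_1(\operatorname{Im}w)$ therefore satisfies

$$\|h(w)\|_\infty\le K|w|,\qquad\widehat{h(w)}(\xi)=a_\xi^{\mathrm T}w\quad(\xi\notin F). \tag{17}$$

Put $\tau=\gamma/(8K^2)$ and $R=\{\xi\notin F:|a_\xi|\ge\tau\}$. We claim that

$$|R|\ge\gamma n/4. \tag{18}$$

A generic relation has $\lambda_\xi\ne0$ for all $\xi\in F$. By Sylvester's rank inequality, the ranks of $(b_\xi)_{\xi\in F}$ and $(c_\xi)_{\xi\in F}$ then add up to at most $|F|\le N$. We may assume that the first is at most $N/2$; otherwise we transpose all matrices below.

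Let $\Pi$ be the orthogonal projection of $\mathbb C^{2n}$ onto the orthogonal complement of $\{b_\xi:\xi\in F\cup R\}$. Then

$$\operatorname{tr}\Pi\ge2n-N/2-|R|\ge\gamma n/2-|R|.$$

On the other hand,

$$\begin{aligned}2\operatorname{tr}\Pi&=\sum_k\operatorname{tr}\bigl(\Pi\,G(e_k)G(e_k)^{\mathrm T}\bigr)&&(\because\text{Eq. (15)})\\&=\sum_{\xi\notin F\cup R}c_\xi^{\mathrm T}G(a_\xi)^{\mathrm T}\Pi\,b_\xi&&(\because\text{Eq. (16)})\\&\le\sqrt2\,\tau\sum_\xi|b_\xi||c_\xi|&&(\because\text{Eq. (15)})\\&\le2\sqrt2\,\tau nK^2\le\gamma n/2.\end{aligned}$$

The two bounds give Eq. (18).

### 5.3 A vector with a large peak

We choose $w$ so that Eq. (17) forces a large peak. As in Boche and Farrell (2012), this comes from an additive pattern in a dense set of frequencies. We find the pattern by the cube argument of Szemerédi (1969).

Let $n$ be large, and assume $K\le\log N$, as otherwise Eq. (7) holds. Let $D$ be the largest integer with $2^D\le(\log N)^{0.99}$.

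For $\xi\in R$, put $a'_\xi=a_\xi/|a_\xi|$. By Eq. (17) and Parseval's theorem, $\sum_{\xi\in R}|a_\xi'^{\,\mathrm T}w|^2\le K^2/\tau^2$ for every unit vector $w$. Join two elements of $R$ if the inner product of their vectors $a'_\xi$ exceeds $2^{-D-1}$ in modulus. This graph has maximum degree at most $4^{D+1}K^2/\tau^2=O_\gamma(\log^8N)$. By Eq. (18), it has an independent set $\Lambda_0$ with $|\Lambda_0|\ge2N(\log N)^{-9}$.

For $k=1,\dots,D$, we choose $\zeta_k\in\mathbb Z_N$ and put $\Lambda_k=\Lambda_{k-1}\cap(\Lambda_{k-1}-\zeta_k)$. We require that no nontrivial combination of $\zeta_1,\dots,\zeta_k$ with coefficients in $\{0,\pm1,\pm2\}$ vanish. This excludes at most $3\cdot5^{k-1}\le5^D$ values of $\zeta_k$. Since

$$\sum_\zeta|\Lambda_{k-1}\cap(\Lambda_{k-1}-\zeta)|=|\Lambda_{k-1}|^2,$$

an allowed value gives $|\Lambda_k|\ge|\Lambda_{k-1}|^2/(2N)$, provided that $|\Lambda_{k-1}|\ge2\cdot5^D$. By induction,

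$$|\Lambda_k|\ge2N(\log N)^{-9\cdot2^k}=N^{1-o(1)},$$

so the proviso holds throughout.

Take $\xi_0\in\Lambda_D$. The set $\Gamma=\{\xi_0+\sum_{k\in I}\zeta_k:I\subset[D]\}$ consists of $2^D$ distinct elements of $\Lambda_0$. Let

$$g=\sum_{\xi\in\Gamma}\chi_\xi=\chi_{\xi_0}\prod_{k=1}^D(1+\chi_{\zeta_k}).$$

For $0\le r\le2$ we have $8+11r^2-r^4-18r=(r-1)^2(2-r)(r+4)\ge0$. With $r=|1+e^{i\phi}|$, this reads

$$|1+e^{i\phi}|\le\frac43+\frac79\cos\phi-\frac19\cos2\phi.$$

Apply this to each factor $1+\chi_{\zeta_k}$ and average the product. By the choice of the $\zeta_k$, only the product of the constant terms survives. Hence $\|g\|_1\le(4/3)^D$.

As $\Gamma$ is independent in the graph, the Gram matrix of $(a'_\xi)_{\xi\in\Gamma}$ has all eigenvalues at least $\frac12$, by Gershgorin's theorem. There is thus $w\in\mathbb C^{2n}$ with $a_\xi^{\mathrm T}w=1$ for all $\xi\in\Gamma$ and $|w|\le2^{(D+1)/2}/\tau$. Eq. (17) now gives

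$$2^D=\langle g,h(w)\rangle\le\|g\|_1\|h(w)\|_\infty\le\Bigl(\frac43\Bigr)^D\frac{2^{(D+1)/2}K}\tau.$$

Substituting $\tau=\gamma/(8K^2)$, we obtain

$$K^3\ge\frac\gamma{8\sqrt2}\Bigl(\frac98\Bigr)^{D/2}.$$

Since $2^D>\frac12(\log N)^{0.99}$ and $0.99\log_2(9/8)/6>0.028>1/36$, Eq. (7) follows.

## 6 Conclusion

We have determined, to first order, the dimension at which holographic embeddings of bounded amplitude reproduce all complex embeddings exactly. It is $4n$, about twice the dimension of the conversion of Hayashi and Shimbo (2017). Above this threshold, the scores leave enough freedom to cancel every peak. Below it, they determine a positive fraction of the Fourier coefficients, and these force a peak.

Some questions remain open. Between $(2+\gamma)n$ and $(4-\gamma)n$, we only know that the exponent of $\log n$ lies between $1/36$ and $1$, and our arguments do not decide whether the peak is bounded at $N=4n$. The constant $K_\gamma$ given by our proof is also very large, so the peak attained on trained embeddings is a matter for experiment.
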